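# Counterfactual Fairness: Criterion, Bounds and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual fairness asks whether a classifier would have treated people with a given profile in the same way had their sensitive attribute been different. Wu, Zhang and Wu stated a graphical criterion for when the relevant probability is identifiable, together with bounds on it. In this paper, we derive a criterion and bounds directly from the structural equations, using one substitution and one pair of coin-flip models. The published statements are false for general graphs, so a correction is necessary: the mediators that matter are the ancestors of the profile, and not only its members. We prove the corrected statements for all Markovian causal graphs. We also determine exactly the graphs and profile sets for which the published statements hold, and show that ours coincide with them in all those cases.

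## 1 Introduction

Auditing an automated decision often means asking what it would have been for a member of another demographic group. Counterfactual fairness [Kusner *et al.*, 2017] expresses this question in a structural causal model [Pearl, 2009]. It conditions on a profile observed in the real world and evaluates the prediction in a counterfactual one. Models that agree on all observational data may disagree on the resulting probability, which is then called unidentifiable.

The main result of [Wu *et al.*, 2019a] has two parts. Their Theorem 1 says that the probability is unidentifiable exactly when the profile contains a mediator, i.e., an attribute on a directed path from the sensitive attribute to the prediction. Their Theorem 2 bounds it by optimizing over the values of those mediators. The derivation uses a counterfactual graph, c-component factorization, m-separation, *do*-calculus and an imported unidentifiability lemma. It is carried out for one five-node graph, and the general case is asserted by analogy.

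Other routes go through more general theories. The algorithms of [Shpitser and Pearl, 2008; Correa *et al.*, 2021] decide counterfactual identifiability, but a criterion derived from them rests on their completeness proofs. The programs of [Wu *et al.*, 2019b; Bellot, 2026] compute bounds by optimizing over the response functions of [Balke and Pearl, 1994]. For a completely observed record in a Markovian model, [Zhou and Sun, 2026] obtain sharp bounds.

In this paper, we give a proof that uses none of this machinery and quotes no external result. It is contained in Section 3.3. **The published theorems cannot be proved verbatim, because a four-node example refutes both.** We therefore prove corrected theorems, and show in Section 4 that the correction loses no graph and profile set for which the originals are valid.

Several ingredients come from earlier work. Replacing an unknown average by its extreme values is the idea of [Wu *et al.*, 2019a]. That a mechanism evaluated in only one world can be replaced by its observed conditional distribution is the "pinning" of [Bellot, 2026], and is implicit in the identification algorithms above. Our pair of models extends a classical parity example [Pearl, 2009, Section 1.4.4; Shpitser and Pearl, 2008], and [Plečko and Bareinboim, 2022] also use two Markovian models to show that mediators make counterfactual fairness unidentifiable. Finally, the corrected graphical condition is the first clause of the adjustment criterion of [Shpitser *et al.*, 2010]. The identifiable case can alternatively be deduced from their soundness theorem, which they prove by analyzing paths in a twin network.

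## 2 Preliminaries

### 2.1 Causal Model and Intervention

Let $\mathcal G$ be a directed acyclic graph on a finite set $\mathbf V$ of variables, each with a finite domain of at least two values. We write $\mathsf{Pa}$, $\mathsf{An}$ and $\mathsf{De}$ for parents, ancestors and descendants. Every node is its own ancestor and descendant. Lowercase letters denote values, and the empty set of variables has exactly one value.

**Definition 1** (Markovian Causal Model)**.** *A model on $\mathcal G$ consists of an equation $V=f_V(\mathsf{Pa}(V),U_V)$ for each $V\in\mathbf V$, where the exogenous variables $U_V$ are mutually independent and of arbitrary type.*

The intervention $do(s)$ replaces the equation of $S$ by $S=s$, keeping the other equations and all exogenous variables. The resulting value of $V$ is $V_s$, and $v_s$ abbreviates the event $V_s=v$. Two facts are immediate.

**(F1)** Both $V$ and $V_s$ are functions of the exogenous variables of $\mathsf{An}(V)$, and $V_s=V$ if $V\notin\mathsf{De}(S)$. To see this, solve the equations in topological order.

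**(F2)** We have $P(\mathbf v)=\prod_V P\big(f_V(\mathsf{pa}(V),U_V)=v\big)$, since $\mathbf V=\mathbf v$ is the intersection of these independent events. We call the factors the *kernels* of the model.

### 2.2 Counterfactual Quantity and Identifiability

From now on $\mathbf V=\{S\}\cup\mathbf X\cup\{\hat Y\}$. Here $S$ is the binary sensitive attribute, and $\hat Y$ is the binary output of a classifier, so it has no children. Fix a set $\mathbf Z\subseteq\mathbf X$ of profile attributes and values $\mathbf z$, $\hat y$ and $s\ne s'$. Counterfactual fairness compares the observable probability $P(\hat y\mid s',\mathbf z)$ with the *counterfactual quantity* $P(\hat y_s\mid s',\mathbf z)$.

So that the observational conditional probabilities below are defined, our statements concern *positive* models, in which every value of $(S,\mathbf X)$ has positive probability. The classifier may be deterministic or randomized.

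**Definition 2** (Identifiability)**.** *The counterfactual quantity is identifiable if it takes the same value in any two positive models on $\mathcal G$ with the same distribution $P(\mathbf V)$.*

## 3 Identifying and Bounding the Counterfactual Quantity

We first illustrate the two ideas on the graph $\mathcal G_0$ with edges
$$S\to B,\qquad B\to\hat Y,\qquad B\to C.$$
Its variables are binary, and we take $s'=0$ and $s=\hat y=1$. The general proof does not depend on this illustration.

### 3.1 Source of Unidentification

Let $S$ and $U$ be independent fair bits. Put $B=U$ in one model and $B=U\oplus S$ in another, where $\oplus$ is addition modulo 2. In both, let $\hat Y=B$, and let $C$ be $B$ flipped independently with probability $1/4$.

The models are positive and have the same kernels. Given $S=C=0$, the bit $U$ equals 1 with probability $1/4$. Hence $P(\hat y_s\mid s',C=0)$ is $1/4$ in the first model and $3/4$ in the second. This proves the following.

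**Proposition 1.** *For $\mathcal G_0$ and $\mathbf Z=\{C\}$, the counterfactual quantity is unidentifiable, although $\mathbf Z$ contains no mediator.*

This contradicts Theorem 1 of [Wu *et al.*, 2019a]. It also contradicts their Theorem 2, whose upper and lower bounds are equal when $\mathbf Z$ contains no mediator.

### 3.2 Source of the Bounds

In any positive model on $\mathcal G_0$, we have $\hat Y=f_{\hat Y}(B,U_{\hat Y})$ and $\hat Y_s=f_{\hat Y}(B_s,U_{\hat Y})$. Since $U_{\hat Y}$ is independent of $(S,B,C,B_s)$,
$$P(\hat y_s\mid s',c)=\sum_b P(b_s\mid s',c)\,P(\hat y\mid s,b).$$
The weights are unknown, but they sum to one.

**Proposition 2.** *For $\mathcal G_0$, we have $\min_b P(\hat y\mid s,b)\le P(\hat y_s\mid s',c)\le\max_b P(\hat y\mid s,b)$.*

### 3.3 The General Case

For an arbitrary graph $\mathcal G$, define
$$\mathbf A=\mathbf X\setminus\mathsf{De}(S),\qquad \mathbf B=\mathbf X\cap\mathsf{De}(S)\cap\mathsf{An}(\hat Y),\qquad \mathbf W=\mathbf B\cap\mathsf{An}(\mathbf Z).$$
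Thus $\mathbf B$ is the set of mediators, and $\mathbf W$ consists of those that belong to the profile or have a descendant in it.

**Theorem 1** (Identification)**.** *The quantity $P(\hat y_s\mid s',\mathbf z)$ is unidentifiable if and only if $\mathbf W\neq\emptyset$.*

**Theorem 2** (Bounds)**.** *In every positive model on $\mathcal G$,*
$$\sum_{\mathbf a}P(\mathbf a\mid s',\mathbf z)\min_{\mathbf w}P(\hat y\mid s,\mathbf a,\mathbf w)\ \le\ P(\hat y_s\mid s',\mathbf z)\ \le\ \sum_{\mathbf a}P(\mathbf a\mid s',\mathbf z)\max_{\mathbf w}P(\hat y\mid s,\mathbf a,\mathbf w).$$

*Proof of Theorem 2.* Let $\mathbf R=(\mathbf B\setminus\mathbf W)\cup\{\hat Y\}$. Every parent of a node in $\mathbf R$ is an ancestor of $\hat Y$, so it lies in $\{S\}\cup\mathbf A\cup\mathbf W\cup\mathbf R$. Substituting the equations of $\mathbf R$ into one another therefore gives a single function $g$ with
$$\hat Y=g(S,\mathbf A,\mathbf W,\mathbf U_{\mathbf R}),\qquad \hat Y_s=g(s,\mathbf A,\mathbf W_s,\mathbf U_{\mathbf R}).\tag{1}$$

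No node of $\mathbf R$ is an ancestor of $S$, $\mathbf A$, $\mathbf W$ or $\mathbf Z$. Indeed, $\hat Y$ has no children, no mediator is an ancestor of $S$ or $\mathbf A$, and a mediator that is an ancestor of $\mathbf W$ or $\mathbf Z$ belongs to $\mathbf W$. By (F1), $\mathbf U_{\mathbf R}$ is independent of $(S,\mathbf A,\mathbf Z,\mathbf W,\mathbf W_s)$.

The first equation in (1) now gives $P\big(g(s,\mathbf a,\mathbf w,\mathbf U_{\mathbf R})=\hat y\big)=P(\hat y\mid s,\mathbf a,\mathbf w)$. The second then gives
$$P(\hat y_s\mid s',\mathbf z)=\sum_{\mathbf a,\mathbf w}P(\mathbf a,\mathbf w_s\mid s',\mathbf z)\,P(\hat y\mid s,\mathbf a,\mathbf w).\tag{2}$$
Replace the last factor by its minimum or maximum over $\mathbf w$, and sum the weights over $\mathbf w$. □

*Proof of Theorem 1.* If $\mathbf W=\emptyset$, the two bounds in Theorem 2 are equal, so they identify the quantity.

Otherwise, let $T$ be the first node after $S$ on a directed path from $S$ to $\mathbf W$. Then $\mathsf{De}(T)$ contains $\hat Y$ and a member of $\mathbf Z$. Name the values so that every domain contains 0 and 1, with $s'=0$, $\mathbf z=\mathbf 0$ and $s=\hat y=1$. Say that a node *copies* a parent if it equals 1 when that parent equals 1, and equals 0 otherwise.

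For $k\in\{0,1\}$, take independent fair bits $U_S,U_T$ and set
$$S=U_S,\qquad T=U_T\oplus kS.$$
Let each proper descendant of $T$ copy a fixed parent in $\mathsf{De}(T)$, and let all remaining nodes be 0. The two models have the same kernels, since $T$ is a fair bit for every value of its parents. All descendants of $T$ equal $T$, with or without the intervention. So the event $\{S=s',\mathbf Z=\mathbf z\}$ is $\{U_S=U_T=0\}$. It has probability $1/4$, and on it $\hat Y_s=k$.

To obtain positivity, *perturb* both models in the usual way: independently at each node $V$, with probability $\varepsilon$, use a uniformly random function of the parents in place of its equation. This extra randomness is part of $U_V$. Each kernel $\kappa$ becomes $(1-\varepsilon)\kappa+\varepsilon/|\mathrm{dom}(V)|$, so by (F2) the perturbed models have the same positive distribution. With probability at least $1-|\mathbf V|\varepsilon$, no equation is replaced. Their counterfactual quantities therefore tend to 0 and 1 as $\varepsilon\to0$, and differ for small $\varepsilon>0$. □

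In the perturbed models every equation depends on all its parents. Theorem 1 thus also holds if models are required to use every edge of $\mathcal G$.

## 4 Recovering the Published Statements

The proofs above are complete. This section checks that the correction gives up nothing.

In [Wu *et al.*, 2019a], every attribute is taken to be an ancestor of $\hat Y$ or a descendant of $S$, in which case their $\mathbf A$ and $\mathbf B$ are ours. Following them, put $\mathbf M=\mathbf B\cap\mathbf Z$ and $\mathbf N=\mathbf B\setminus\mathbf Z$. Note that $\mathbf M\subseteq\mathbf W$. Their criterion for unidentifiability is $\mathbf M\ne\emptyset$. Their upper bound has the form
$$\sum_{\mathbf x\setminus\mathbf z}\frac{P(s',\mathbf x)}{P(s',\mathbf z)}\max_{\mathbf m'}q(\mathbf x,\mathbf m'),\tag{3}$$
and their lower bound uses the minimum. Their text supports two readings of $q$, and we treat both.

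- In the *literal* reading of their Theorem 2, $q=P(\hat y\mid s,\mathsf{pa}(\hat Y)\setminus\{s\})$. Parents in $\mathbf M$ take their values from $\mathbf m'$, and the other parents in $\mathbf X$ take theirs from $\mathbf x$.
- In the *marginal* reading, used in the proof of their Proposition 2, the mediators outside the profile are averaged out, so $q=P(\hat y\mid s,\mathbf a,\mathbf m')$.

**Proposition 3.** *Fix $\mathcal G$ and $\mathbf Z$.*

1. *The published criterion is correct if and only if $\mathbf M\ne\emptyset$ or $\mathbf W=\emptyset$.*
2. *The literal bounds hold in all positive models if and only if $\hat Y$ has no parent in $\mathbf N$.*
3. *The marginal bounds hold in all positive models if and only if every directed path from $\mathbf W\setminus\mathbf M$ to $\hat Y$ meets $\mathbf M$.*

*When the condition in part 2 or 3 holds, the corresponding bounds equal those of Theorem 2.*

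*Proof.* Part 1 follows from Theorem 1 and $\mathbf M\subseteq\mathbf W$. In the counterexamples below, values are named and models are perturbed as in the proof of Theorem 1.

**Part 2.** Suppose that $\hat Y$ has no parent in $\mathbf N$. Its parents then lie in $\{S\}\cup\mathbf A\cup\mathbf M$. For any $\mathbf w$ extending $\mathbf m'$, both $P(\hat y\mid s,\mathbf a,\mathbf w)$ and the literal $q(\mathbf x,\mathbf m')$ equal the kernel of $\hat Y$. So the bounds are those of Theorem 2.

Conversely, let $N\in\mathbf N$ be a parent of $\hat Y$. Make $S$ a fair bit, and let every proper descendant of $S$ copy a parent in $\mathsf{De}(S)$, with $\hat Y$ copying $N$. Set all other nodes to 0. When $S=0$, we have $\mathbf X=\mathbf 0$ and $\hat Y_s=1$. After perturbation, $q(\mathbf x,\mathbf m')=\varepsilon/2$ whenever $\mathbf x$ assigns 0 to $N$, and $P(N=0\mid s',\mathbf z)\to1$. Thus (3) tends to 0, while the counterfactual quantity tends to 1.

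**Part 3.** A node of $\mathbf W$ enters the function $g$ in (1) only if it has a directed path to $\hat Y$ whose later nodes all lie in $\mathbf R$. Under the stated condition, only nodes of $\mathbf M$ can have such a path. Then $P(\hat y\mid s,\mathbf a,\mathbf w)$ depends on $\mathbf w$ only through its restriction $\mathbf m'$ to $\mathbf M$, and so equals $P(\hat y\mid s,\mathbf a,\mathbf m')$. The bounds are again those of Theorem 2.

Conversely, take a directed path from $\mathbf W\setminus\mathbf M$ to $\hat Y$ that avoids $\mathbf M$. Shorten it to start at its last node $T$ in $\mathbf W$. Then $T\notin\mathbf Z$, and the later nodes lie in $\mathbf R$. Choose also a directed path from $S$ to $T$, and one from $T$ to $\mathbf Z$ with first edge $T\to D$. The three paths meet only at $T$, by acyclicity and because $\mathbf R\cap\mathsf{An}(\mathbf Z)=\emptyset$.

Take independent fair bits $U_S,U_T,U_D$. Put $S=U_S$, and set all nodes off the paths to 0. Let every other node copy its predecessor, with two exceptions: at $T$, add $U_T$ modulo 2 to the copied bit, and at $D$, take the maximum of the copied bit and $U_D$. The event $\{S=s',\mathbf Z=\mathbf z\}$ is $\{U_S=U_T=U_D=0\}$, and on it $\hat Y_s=1$. After perturbation, the counterfactual quantity therefore tends to 1.

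It remains to bound (3) in the perturbed model. The set $\{S\}\cup\mathbf A\cup\mathbf W$ contains the parents of all its nodes, so its distribution is the product of their kernels. Changing the value of $T$ from 0 to 1 alters no factor except that of $D$, if present, and at most doubles that one. Hence
$$P(T=1\mid s,\mathbf a,\mathbf m')\le 2P(T=0\mid s,\mathbf a,\mathbf m'),$$
so the left side is at most $2/3$. If $\mathbf w$ gives $T$ a value other than 1, then $g$ returns 0 unless an equation in $\mathbf R$ is replaced, so $P(\hat y\mid s,\mathbf a,\mathbf w)\le|\mathbf V|\varepsilon$. Thus (3) is at most $2/3+|\mathbf V|\varepsilon$, and it fails for small $\varepsilon$. □

In particular, both published theorems hold as printed whenever $\mathbf B\subseteq\mathbf Z$, which includes the full profile $\mathbf Z=\mathbf X$. In the five-node graph of [Wu *et al.*, 2019a], the only child of the only mediator is $\hat Y$, so $\mathbf W=\mathbf M$ for every profile. Their Propositions 1 and 2, the latter read as in its proof, are therefore special cases of our Theorems 1 and 2.

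## 5 Conclusion

We proved an identification criterion and bounds for counterfactual fairness on every Markovian causal graph. The identity (2) gives the bounds and the identifiable case, and one parity construction gives every unidentifiable case. The results agree with those of [Wu *et al.*, 2019a] for all graphs and profile sets where the latter are valid, and correct them elsewhere. We do not claim that the bounds are sharp for each observational distribution.

## References

[Balke and Pearl, 1994] Alexander Balke and Judea Pearl. Counterfactual Probabilities: Computational Methods, Bounds and Applications. In *UAI*, 1994.

[Bellot, 2026] Alexis Bellot. A Graphical Criterion for Linear Causal Bounds. arXiv:2611.33950, 2026.

[Correa *et al.*, 2021] Juan D. Correa, Sanghack Lee, and Elias Bareinboim. Nested Counterfactual Identification from Arbitrary Surrogate Experiments. In *NeurIPS*, 2021. arXiv:2107.03190.

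[Kusner *et al.*, 2017] Matt J. Kusner, Joshua R. Loftus, Chris Russell, and Ricardo Silva. Counterfactual Fairness. In *NeurIPS*, 2017.

[Pearl, 2009] Judea Pearl. *Causality: Models, Reasoning and Inference*. Cambridge University Press, 2nd edition, 2009.

[Plečko and Bareinboim, 2022] Drago Plečko and Elias Bareinboim. Causal Fairness Analysis. arXiv:2207.11385, 2022.

[Shpitser and Pearl, 2008] Ilya Shpitser and Judea Pearl. Complete Identification Methods for the Causal Hierarchy. *Journal of Machine Learning Research*, 9:1941–1979, 2008.

[Shpitser *et al.*, 2010] Ilya Shpitser, Tyler VanderWeele, and James M. Robins. On the Validity of Covariate Adjustment for Estimating Causal Effects. In *UAI*, 2010. arXiv:1203.3515.

[Wu *et al.*, 2019a] Yongkai Wu, Lu Zhang, and Xintao Wu. Counterfactual Fairness: Unidentification, Bound and Algorithm. In *IJCAI*, pages 1438–1444, 2019.

[Wu *et al.*, 2019b] Yongkai Wu, Lu Zhang, Xintao Wu, and Hanghang Tong. PC-Fairness: A Unified Framework for Measuring Causality-based Fairness. In *NeurIPS*, 2019. arXiv:1910.12586.

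[Zhou and Sun, 2026] Liyao Zhou and Xinwei Sun. Sharp Bounds for Posterior Causal Attribution Given Complete Factual Records. arXiv:2611.11307, 2026.
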